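# DENSITY ESTIMATES AND MAXIMAL CORRELATION

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

Rosenblatt [16] showed that kernel estimates of the density of a stationary Markov sequence have the same normal limit as under independent sampling, if the densities are bounded and continuous and the transition operator satisfies his condition $G_2$. For a Markov sequence, $G_2$ says exactly that the maximal correlation $\rho(k)$ between the past and the future $k$ steps ahead tends to zero. The Markov property then makes the decay geometric, and the proof relies on this. Without the Markov property he required $\rho(k)=O(k^{-2-\epsilon})$.

Bradley [3] reduced the requirement to $\sum\rho(2^k)<\infty$, or equivalently $\sum\rho(k)/k<\infty$. This appears still to be the weakest rate for $\rho$ under which the estimates are known to be asymptotically normal (see also [20]). Other results assume a polynomial rate of strong mixing [1, 7], reversibility [12], a linear structure [19], or mixing over interlaced sets of indices [18]. None of these follows from $\rho(k)\to0$.

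We shall remove both the Markov property and the rate. Suppose that $\rho(k)\to0$, however slowly, and that the marginal and bivariate densities are uniformly bounded, as they are in [16]. Take a bounded integrable kernel on $R^d$ and any bandwidth with $b\to0$, $nb^d\to\infty$. Theorem 1 shows that, at points where the density is continuous and positive, the estimates standardized by their own covariance matrix are asymptotically normal. It also shows that this matrix differs from the one for independent sampling by a factor of at most

$$\exp\Big\{\Big(\frac2\pi+o(1)\Big)\Lambda_n+o(1)\Big\},\qquad \Lambda_n=\sum_{b^{-d}<k\le n}\frac{\rho(k)}k. \tag{1}$$

Rosenblatt's conclusion therefore holds unchanged whenever $\Lambda_n\to0$.

Theorem 2 shows that neither this criterion nor the constant $2/\pi$ can be improved. For every kernel, every bandwidth sequence and every mixing rate satisfying a mild monotonicity condition, the upper limit allowed by (1) is attained. For example, if $d=1$, $b=n^{-1/5}$ and $\rho(k)\le(a+o(1))/\log k$, the largest possible upper limit of the ratio of the variance to its classical value is exactly $5^{2a/\pi}$.

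For sums of one fixed sequence with more than two moments and unbounded variance, asymptotic normality without a rate is due to Ibragimov [9], and we use his doubling argument. With only two moments it can fail [4]; see [13] for recent work. Density estimates are delicate because the higher moments of the standardized summands are unbounded. Doubling also gives variance bounds of exponential form [15], with $1/\log2$ in place of $2/\pi$. The sharp constant is suggested by the work of Helson and Szegő [8] on the angle between past and future, although their theorem is not used.

## 2 REMARKS ON THE INDEPENDENT AND MARKOV CASES

Throughout, $\{X_j\}$ is a strictly stationary sequence in $R^d$ with a bounded density $f$, which is continuous and positive at the distinct points $x_1,\dots,x_m$. The estimate is

$$\hat f_n(x)=n^{-1}b^{-d}\sum_{j=1}^n h(b^{-1}(x-X_j)), \tag{2}$$

where $h$ is bounded and integrable, $\int h=1$, $b=b(n)\to0$ and $nb^d\to\infty$. Dependence has no effect on the bias. We therefore study the vector $\zeta_n$ with components

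$$\zeta_{n,i}=(nb^d)^{1/2}\,\frac{\hat f_n(x_i)-E\hat f_n(x_i)}{\{f(x_i)\int h^2\}^{1/2}}\qquad(i=1,\dots,m) \tag{3}$$

and its covariance matrix $V_n$. For independent observations $V_n\to I$ and $\zeta_n$ is asymptotically standard normal (see [14]).

The maximal correlation coefficient is

$$\rho(k)=\sup|\operatorname{corr}(F,F')|, \tag{4}$$

where $F$ and $F'$ run over square integrable functions of $\{X_j,\ j\le0\}$ and $\{X_j,\ j\ge k\}$ respectively. For real $u>0$ put $\rho(u)=\rho(\lceil u\rceil)$. Then $\Lambda_n$ differs by $o(1)$ from the integral of $\rho(u)/u$ over $[b^{-d},n]$.

For a Markov sequence, $\rho(k)$ is the norm of the $k$ step transition operator on the square integrable functions of mean zero. Condition $G_2$ asks that this be less than one for some $k$. Since the norms are submultiplicative, $\rho(k)$ then decreases geometrically, and $\Lambda_n\to0$ for every bandwidth sequence.

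## 3 THE ASSUMPTIONS ON THE SEQUENCE

From now on we assume that $\rho(k)\to0$. Two conditions on the bivariate distributions will be considered. *Condition $B_0$* holds if, for each $k\ge1$ and all $i,i'$,

$$P(|X_0-x_i|\le\epsilon,\ |X_k-x_{i'}|\le\epsilon)=o(\epsilon^d)\quad\text{as }\epsilon\to0. \tag{5}$$

*Condition $B$* holds if, in addition, there is a $k_0\ge0$ such that the pairs $(X_0,X_k)$, $k>k_0$, have densities bounded by one constant.

A Markov sequence with bounded transition density satisfies $B$ with $k_0=0$. The sequence of pairs $(X_j,X_{j+1})$ in Theorem 2 of [16] satisfies $B$ with $k_0=1$, because there $d=2$ and the probability in (5) is $O(\epsilon^3)$. Its coefficient at lag $k\geq2$ is at most $\rho(k-1)$. Thus both settings of [16] are included.

Write $p=b^d$. Let $\alpha=\alpha(n)$ be any sequence of unit vectors in $R^m$. Then

$$\alpha\cdot\zeta_n=(np)^{-1/2}\sum_{j=1}^n\{g(X_j)-Eg(X_j)\},\qquad g(y)=\sum_i\frac{\alpha_i\,h(b^{-1}(x_i-y))}{\{f(x_i)\int h^2\}^{1/2}}. \tag{6}$$

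We have $\int|g(y)|\,dy=O(p)$ and, for a constant $M$,

$$|g|\le M,\qquad E|g(X_0)|=O(p),\qquad Eg(X_0)^2\sim p. \tag{7}$$

In the last relation the diagonal terms are handled by dominated convergence. The others are $o(p)$ because $\int|h(u)h(u+v)|\,du\to0$ as $|v|\to\infty$. Further,

$$E|g(X_0)g(X_k)|=\begin{cases}o(p)&\text{for fixed }k\ge1,\text{ under }B_0,\\ O(p^2)&\text{uniformly in }k>k_0,\text{ under }B.\end{cases} \tag{8}$$

The second line is immediate. The first follows from (5) when $h$ has bounded support, and in general by truncating $h$ and using the Schwarz inequality and the boundedness of $f$.

Suppose that for each $n$ we have a strictly stationary real sequence $\{Y_j\}$ with mean zero and variance one. Call this array *admissible* if the maximal correlation coefficients of every row are at most $\rho(k)$, and if $c_k=EY_0Y_k\to0$ as $n\to\infty$ for each fixed $k\ge1$. By (7) and (8), the standardized variables $g(X_j)$ form an admissible array under $B_0$.

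We write $S_k=Y_1+\dots+Y_k$ and $\sigma^2(k)=ES_k^2$. The $L^2$ norm is $\|\cdot\|$, and $C$ denotes constants independent of $n$. Notice that moving a block of consecutive terms $r$ steps changes its sum by at most $2r\|Y_0\|$ in norm. The same is true in $L^4$.

## 4 REMARKS ON THE CORRELATION BETWEEN PAST AND FUTURE

In an admissible array, the linear past and future are nearly orthogonal even when there is no gap between them.

**Lemma 1.** *For an admissible array there are numbers $\eta=\eta(n)\to0$ such that*

$$|EUU'|\le\eta\,\|U\|\,\|U'\| \tag{9}$$

*whenever $U$ is in the closed linear span of $\{Y_j,\ j\le0\}$ and $U'$ in that of $\{Y_j,\ j\ge1\}$.*

Fix $r$ with $\rho(r)\le1/12$, and take $n$ so large that $\Delta=\sum_{k=1}^{2r}|c_k|\le1/12$. We show that (9) holds with the constant $3\rho(r)+3\Delta\le\frac12$. This is enough, since $r$ can be arbitrarily large.

Let $U$ be a combination of $Y_{1-a},\dots,Y_0$ and $U'$ a combination of $Y_1,\dots,Y_{a'}$, where $a,a'\ge1$. We use induction on $a+a'$. Write $U=U_0+U_1$, with the terms $j>-r$ in $U_0$, and $U'=U_0'+U_1'$, with the terms $j\le r$ in $U_0'$. Then $|EU_0U_1|\le\frac12\|U_0\|\|U_1\|$. This is trivial if $a\le r$, and otherwise follows from stationarity and the induction hypothesis. Hence $\|U_0\|^2$ and $\|U_1\|^2$ are at most $\frac43\|U\|^2$, and likewise for $U'$.

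If $v,v'$ are the coefficient vectors of $U_0,U_0'$, then

$$|EU_0U_0'|\le\Delta|v||v'|,\qquad \|U_0\|^2\ge(1-2\Delta)|v|^2,\qquad \|U_0'\|^2\ge(1-2\Delta)|v'|^2.$$

Consequently

$$|EUU'|\le|EU_1U'|+|EU_0U_1'|+|EU_0U_0'|\le\Big\{\Big(\frac2{\sqrt3}+\frac43\Big)\rho(r)+\frac{4\Delta}{3(1-2\Delta)}\Big\}\|U\|\|U'\|.$$

The factor in braces is at most $3\rho(r)+3\Delta$, and the lemma is proved.

We shall always take $n$ so large that $\eta\le\frac12$. By (9),

$$|\sigma^2(k+l)-\sigma^2(k)-\sigma^2(l)|\le\eta\{\sigma^2(k)+\sigma^2(l)\}. \tag{10}$$

In particular $\sigma^2(k)\le\sigma^2(l)/(1-\eta)$ for $k\le l$. Repeated doubling then shows that, for each $0<\epsilon<1$ and all large $n$,

$$\tfrac18(l/k)^{1-\epsilon}\le\sigma^2(l)/\sigma^2(k)\le8(l/k)^{1+\epsilon}\qquad(1\le k\le l). \tag{11}$$

Also, if $k=k(n)\to\infty$, then $\sigma^2([uk])/\sigma^2(k)\to u$ for every $u>0$. Indeed, (10) gives $\sigma^2(jq)\sim j\sigma^2(q)$ for fixed $j$, uniformly in $q$. Take $q=[k/K]$, enclose $k$ and $[uk]$ between consecutive multiples of $q$, and let $K\to\infty$ after $n$.

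An upper bound is available without admissibility. For any centered stationary sequence with coefficients at most $\rho(k)$,

$$\sigma^2(l)\le C_\epsilon\, l^{1+\epsilon}\sigma^2(1), \tag{12}$$

where $C_\epsilon$ depends only on $\epsilon>0$ and the function $\rho$. For powers of two this follows from $\sigma(2l)\le(2+2\rho(r))^{1/2}\sigma(l)+2r\sigma(1)$ with $r$ large and fixed. For other $l$, use the binary expansion.

We now determine how fast the variance per term can change.

**Lemma 2.** *For an admissible array and integers $l=l(n)\to\infty$ with $l\le n$,*

$$\Big|\log\frac{\sigma^2(n)/n}{\sigma^2(l)/l}\Big|\le\Big(\frac2\pi+o(1)\Big)\int_l^n\frac{\rho(u)}u\,du+o(1). \tag{13}$$

For $t\ge0$ let $z=z(t)=\tanh(t/2)$, so that $1-z=2/(e^t+1)$, and put

$$\psi(t)=\sum_{j=-\infty}^\infty c_jz^{|j|}=(1-z)^2\sum_{j\ge1}z^{j-1}\sigma^2(j). \tag{14}$$

If $k\to\infty$, the remarks above and dominated convergence, justified by (11), give

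$$\frac{\psi(\log k)}{\sigma^2(k)/k}\to4\int_0^\infty ue^{-2u}\,du=1. \tag{15}$$

It is therefore enough to bound $\log\psi(\log n)-\log\psi(\log l)$. Introduce

$$U_t=(1-z^2)^{1/2}\sum_{j\ge0}z^jY_{-j},\qquad U_t'=(1-z^2)^{1/2}\sum_{j\ge0}z^jY_{1+j}.$$

With $z=z(t)$ and $z_1=z(s)$, summation of geometric series gives

$$\sum_{i,j\ge0}z_1^iz^jc_{i-j}=\frac{\psi(s)+\psi(t)}{2(1-z_1z)},\qquad \sum_{i,j\ge0}z_1^iz^jc_{i+j+1}=\frac{\psi(s)-\psi(t)}{2(z_1-z)}.$$

It follows that

$$EU_sU_t=EU_s'U_t'=\frac{\psi(s)+\psi(t)}{2\cosh\frac12(s-t)},\qquad EU_sU_t'=\frac{\psi(s)-\psi(t)}{2\sinh\frac12(s-t)}. \tag{16}$$

On the diagonal, $EU_t^2=\psi(t)$ and $EU_tU_t'=\psi'(t)$. Since $\psi(0)=1$, Lemma 1 shows that $\psi>0$ and

$$|(\log\psi)'|\le\eta. \tag{17}$$

To replace $\eta$ by a value of $\rho$, we remove the first terms of $U_t'$. Let $0\le\tau\le t$. For the moment put $z=z(\tau)$ and $T_i=\sum_{j\ge0}z^jY_{i+j}$. Then

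$$S_j=T_1-T_{j+1}+(1-z)\sum_{i=2}^{j+1}T_i,\qquad \|T_i\|\le e^{\tau/2}\psi(\tau)^{1/2}.$$

Thus $\sigma(j)\le4e^{\tau/2}\psi(\tau)^{1/2}$ for $j\le e^\tau$. Let $H_t$ be the part of $U_t'$ involving the $Y_j$ with $j\le e^\tau$. Its coefficients are nonnegative, nonincreasing and at most $2e^{-t/2}$. Partial summation and (17) give

$$\|H_t\|\le8e^{-(t-\tau)/2}\psi(\tau)^{1/2}\le8e^{-(t-\tau)/4}\psi(t)^{1/2}. \tag{18}$$

The variables $U_t'-H_t$ are separated from the past by a lag of at least $e^\tau$.

Consider an interval $J=[a,a+L]$ with $a\ge\tau$, and let $\bar\psi$ be the maximum of $\psi$ on $J$. By (18),

$$|\psi'(t)|\le\|U_t\|\{\rho(e^\tau)\|U_t'\|+2\|H_t\|\}\le\bar\psi\{\rho(e^\tau)+16e^{-(a-\tau)/4}\}\qquad(t\in J). \tag{19}$$

Now let $U=\int_JU_t\,dt$ and $U'=\int_JU_t'\,dt$. The integral of $1/\cosh(y/2)$ over the line is $2\pi$, so (16) gives $\|U\|^2=\|U'\|^2\le2\pi L\bar\psi$. Removing $\int_JH_t\,dt$ from $U'$ as before, we find

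$$|EUU'|\le\bar\psi\{2\pi L\rho(e^\tau)+C_Le^{-(a-\tau)/4}\}. \tag{20}$$

On the other hand, (16) gives

$$EUU'=\int_J\psi'(u)\kappa(u)\,du,\qquad \kappa(u)=\iint_{a<t<u<s<a+L}\frac{ds\,dt}{\sinh\frac12(s-t)}.$$

Here

$$0\le\kappa(u)\le\int_0^\infty\frac{y\,dy}{\sinh(y/2)}=\pi^2,\qquad \int_J(\pi^2-\kappa(u))\,du=\int_0^\infty\frac{y\min(y,L)}{\sinh(y/2)}\,dy\le C,$$

with $C$ an absolute constant. Hence $\pi^2|\psi(a+L)-\psi(a)|\le|EUU'|+C\max_J|\psi'|$. The minimum of $\psi$ on $J$ is at least $e^{-\eta L}\bar\psi$, so (19) and (20) yield

$$\Big|\log\frac{\psi(a+L)}{\psi(a)}\Big|\le e^{\eta L}\Big\{\Big(\frac2\pi+\frac CL\Big)L\rho(e^\tau)+C_Le^{-(a-\tau)/4}\Big\}. \tag{21}$$

Fix $L,D>0$ and $0<\epsilon<1$. Divide $[\log l,\log n]$ into intervals of length $L$ beginning at $a_i=\log l+iL$, $i\ge0$. A shorter last interval contributes at most $\eta L$, by (17). Apply (21) with

$$\tau_i=\log l-D+(1-\epsilon)iL,$$

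which is positive for large $n$. Since $\rho$ decreases to zero,

$$\sum_iL\rho(e^{\tau_i})\le\frac1{1-\epsilon}\int_{\log l-D-L}^{\log n}\rho(e^t)\,dt=\frac1{1-\epsilon}\int_l^n\frac{\rho(u)}u\,du+o(1).$$

The error terms in braces sum to at most $C_Le^{-D/4}/(1-e^{-\epsilon L/4})$. Taking $L$ large, $\epsilon$ small, and then $D$ large proves Lemma 2.

## 5 ASYMPTOTIC COVARIANCE AND DISTRIBUTION OF THE ESTIMATES

We begin with the covariance. Assume $B$, and let the $Y_j$ be the standardized variables $g(X_j)$. By (6) and (7), $\operatorname{var}(\alpha\cdot\zeta_n)\sim\sigma^2(n)/n$. By (8),

$$\sum_{k=1}^l|c_k|\to0\quad\text{and}\quad\sigma^2(l)/l\to1\qquad\text{whenever }lp\to0. \tag{22}$$

Choose $l=\lceil\delta_n/p\rceil$, where $\delta_n=p^{1/2}+\rho(p^{-1/2})$. Then $l\to\infty$ and $lp\to0$, while

$$\int_l^{1/p}\rho(u)\,du/u\le\delta_n\log(1/\delta_n)\to0.$$

Apply Lemma 2, taking for $\alpha$ an eigenvector for the largest or the smallest eigenvalue of $V_n$. It follows that $V_n$ is nonsingular for large $n$ and that all its eigenvalues $\lambda$ satisfy

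$$|\log\lambda|\le\Big(\frac2\pi+o(1)\Big)\Lambda_n+o(1). \tag{23}$$

For the distribution we need a version of Ibragimov's theorem [9] in which the fourth moment may grow.

**Lemma 3.** *Suppose that an array is admissible, that $N=N(n)\to\infty$, and that $EY_0^4=O(N^{1-\delta})$ for some $0<\delta<1$. Then $S_N/\sigma(N)$ is asymptotically standard normal.*

Put $\nu(l)=ES_l^4$ and $\epsilon=\delta/4$. Let $S'$ be the second half of $S_{2l}$ moved $r$ steps to the right. Then $S_{2l}-S_l-S'$ has $L^4$ norm at most $2r\nu(1)^{1/4}$, and

$$ES_l^2S'^2\le\sigma^4(l)+\rho(r)\nu(l).$$

For every $\beta>0$ there is a constant $C_\beta$ such that

$$(x+y+w)^4\le(1+\beta)(x^4+y^4)+C_\beta(x^2y^2+w^4).$$

Fixing $\beta$ small and then $r$ large, we obtain

$$\nu(2l)\le2^{1+\epsilon}\nu(l)+C\sigma^4(l)+C\nu(1). \tag{24}$$

Now $2^{1+\epsilon}<3$, while $\sigma^4(2l)\ge3\sigma^4(l)$ for large $n$ by (10). Iteration gives $\nu(l)\le C\{\sigma^4(l)+l^{1+\epsilon}\nu(1)\}$ when $l$ is a power of two. For such $l$, (11) gives

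$$\nu(l)/\sigma^4(l)\le C(1+l^{3\epsilon-1}N^{1-\delta}). \tag{25}$$

Let $r'=[N^{1/8}]$. Choose a power of two $l$ such that $K=[N/l]\to\infty$, $K\le\log N$ and $K\rho(r')\to0$. The right side of (25) is then bounded. Split $S_N$ into $K$ blocks of length $l$ and a remainder, whose variance is at most $2\sigma^2(l)$. Move the $i$th block $(i-1)r'$ steps to the right. This changes the sum by at most $K^2r'$ in norm, which is $o(\sigma(l))$ by (11).

The moved blocks have pairwise correlations at most $\rho(r')$, so $\sigma^2(N)\sim K\sigma^2(l)$. The characteristic function of their sum differs from the product of their characteristic functions by at most $4K\rho(r')$. They may therefore be treated as independent. The Liapounov ratio is $O(1/K)$ by (25), and the lemma follows.

If $nb^{d+\epsilon}\to\infty$ for some $\epsilon>0$, Lemma 3 applies directly under $B_0$, since $EY_0^4=O(1/p)$. For general bandwidths we must truncate. In the absence of a mixing rate, a small truncation error may be magnified without bound by summation. The blocks below are chosen to make the error smaller than any magnification that (11) and (12) allow.

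Assume $B$, and put

$$q=np,\qquad l=\lceil1/(pq)\rceil,\qquad N=[n/l].$$

Then $(l-1)p<1/q\le lp$ and $lp\to0$. Also $N\to\infty$, $N\le q^2$, and $1/(lp)\le2N^{1/2}$ for large $n$. Let $Z_1,Z_2,\dots$ be the sums of the $g(X_j)$ over consecutive blocks of length $l$. By (22), $\operatorname{var}Z_1\sim lp$, and the correlations of the $Z_t$ at fixed nonzero lags tend to zero.

Put $M'=2(2k_0+1)M$. Write $Z_t=Z_t'+Z_t''$, where $Z_t''=Z_t$ if $|Z_t|>M'$ and $Z_t''=0$ otherwise. Let $D=\sum_{j=1}^l|g(X_j)|$. In the expansion of $D^2$, the terms with $|i-j|\le k_0$ sum to at most $M'D/2$. When $D>M'$, the other terms therefore make up at least half of $D^2$. By (8),

$$EZ_1''^2\le2\sum_{\substack{1\le i,j\le l\\ |i-j|>k_0}}E|g(X_i)g(X_j)|\le Cl(l-1)p^2\le C\,lp\,N^{-1/2}. \tag{26}$$

Hence $\operatorname{var}Z_1'\sim lp$, and the standardized $Z_t'$ form an admissible array. Since $|Z_t'|\le M'$, their fourth moment is $O(1/(lp))=O(N^{1/2})$. Lemma 3 applies to them. By (11), (12) and (26),

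$$\operatorname{var}\sum_{t=1}^NZ_t'\ge C^{-1}lp\,N^{7/8},\qquad \operatorname{var}\sum_{t=1}^NZ_t''\le C\,lp\,N^{5/8}.$$

The last incomplete block has variance $O(lp)$. Thus $\alpha\cdot\zeta_n$, divided by its standard deviation, is asymptotically standard normal.

The unit vectors $\alpha(n)$ were arbitrary. Taking $\alpha$ proportional to $V_n^{-1/2}\beta$, for each fixed unit vector $\beta$, shows that $V_n^{-1/2}\zeta_n$ is asymptotically standard normal. The same step applies in the case treated under $B_0$, where (11) shows that $V_n$ is eventually nonsingular.

Finally, let $m=1$, $h\ge0$ and $nb^{d+\epsilon}\to\infty$, with neither $B$ nor $B_0$ assumed. Use untruncated blocks of length $l=[\log(1/p)]$. Positivity gives

$$\operatorname{var}Z_1\ge lEg(X_0)^2-l^2(Eg(X_0))^2\sim lp.$$

Moving a block a fixed number $r$ of steps changes it by $O(p^{1/2})$ in norm. Distinct blocks therefore have correlation at most $\rho(r)+o(1)$ for every $r$, and the standardized blocks are admissible. Their fourth moment is $O(l/p)$, so Lemma 3 applies with $N=[n/l]$. The incomplete block has variance $O(l^2p)$ and is negligible by (11). We have proved the following result.

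**Theorem 1.** *Let $\{X_j\}$ be a strictly stationary sequence in $R^d$ with $\rho(k)\to0$. Let its density $f$ be bounded, and continuous and positive at the distinct points $x_1,\dots,x_m$. Consider the estimate (2), where $h$ is bounded and integrable, $\int h=1$, $b\to0$ and $nb^d\to\infty$. Let $\zeta_n$ be the vector (3) and $V_n$ its covariance matrix.*

*(a) If condition $B$ holds, then $V_n$ is nonsingular for large $n$, and $V_n^{-1/2}\zeta_n$ is asymptotically standard normal.*

*(b) If condition $B$ holds, every eigenvalue $\lambda$ of $V_n$ satisfies*

$$|\log\lambda|\le\Big(\frac2\pi+o(1)\Big)\sum_{b^{-d}<k\le n}\frac{\rho(k)}k+o(1).$$

*In particular, if this sum tends to zero, the deviations $(nb^d)^{1/2}[\hat f_n(x_i)-E\hat f_n(x_i)]$ converge jointly in distribution to independent centered normal variables with variances $f(x_i)\int h^2$.*

*(c) If $nb^{d+\epsilon}\to\infty$ for some $\epsilon>0$, condition $B$ can be replaced in (a) by $B_0$. If also $m=1$ and $h\ge0$, neither condition is needed in (a).*

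One need not know $V_n$ to make use of (a). Fix $K\ge2$ and compute $K$ estimates of $f(x_1)$, all with bandwidth $b$, from consecutive stretches of $[n/K]$ observations. They have the same mean and variance, and each is asymptotically normal by the argument above. Moving the stretches apart by a slowly increasing number of steps shows that they are asymptotically independent. Their Student ratio, centered at $E\hat f_n(x_1)$, thus has a limiting $t$ distribution with $K-1$ degrees of freedom. This familiar grouping device (see [10]) needs no rate of mixing here.

Part (a) also holds under a hypothesis on a single lag, as in Bradley's result [2] for ordinary sums. There is an absolute constant $\rho_0>0$ such that $\rho(k)\to0$ may be replaced in (a) by strong mixing together with $\rho(r)\le\rho_0$ for one $r$. Indeed, the proof of Lemma 1 then gives $\eta\le3\rho_0+o(1)$. The proof of (a) uses (11), (12), (24) and (25) only with $\epsilon=1/8$, and these remain true if $\rho_0$ is small enough. In the last step of Lemma 3, the standardized blocks have bounded fourth moments. The usual covariance inequality therefore allows $\rho(r')$ to be replaced there by a constant times the square root of the strong mixing coefficient at lag $r'$.

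## 6 THE LARGEST POSSIBLE VARIANCE

Let $R(u)$, $u\ge1$, be positive and nonincreasing, with $R(u)\to0$ and $uR(u)$ nondecreasing. Thus

$$R(u)\le R(v)\max(1,v/u)\qquad(u,v\ge1). \tag{27}$$

Given the kernel and the bandwidths, put

$$\Lambda^*=\limsup_{n\to\infty}\int_{1/p}^nR(u)\,du/u. \tag{28}$$

We shall construct a sequence with $\rho(k)\le(1+o(1))R(k)$ which attains the upper bound of Theorem 1. If $\Lambda^*=0$, an independent sequence will do, so assume $0<\Lambda^*\le\infty$. Let $f$ be a bounded continuous density equal to one near the origin. We estimate $f(0)$, and now write $g(y)=h(-y/b)$.

We first describe the successive observations that fall in one small window. Fix $0<\delta<\frac12$ and $0<\Lambda<\Lambda^*$, and let $K=4/\delta$. Continuous functions with integral zero and compact support avoiding the origin are dense in $L^2(R^d)$. We can therefore choose such a function $\chi_0$ with

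$$|\chi_0|\le\delta,\qquad \Big(\int h\chi_0\Big)^2>(1-\delta)\int h^2\int\chi_0^2.$$

Let $W$ be an annulus about the origin, of positive inner radius, containing its support. The window is $bW$. Let $\omega=p|W|$ be its volume and $P_b$ the uniform distribution on it, and put $\chi(y)=\chi_0(-y/b)$.

**Lemma 4.** *For infinitely many $n$ there is a stationary sequence $\{\xi_j\}$ with marginal distribution $P_b$ and the following properties.*

*(i) For $k\ge1$, the density of $(\xi_0,\xi_k)$ with respect to $P_b\times P_b$ is $1+a_k\chi(y)\chi(y')$, where $0\le a_k\le1$.*

*(ii) The maximal correlation coefficient at each lag $l\ge1$ is at most $\bar R(l)=R(\max(l,K)/\omega)$.*

*(iii) If $N$ is an independent binomial variable with parameters $n,\omega$, then*

$$E\operatorname{var}\Big(\sum_{j=1}^Ng(\xi_j)\,\Big|\,N\Big)\ge(1-2\delta)\,e^{2(1-\delta)\Lambda/\pi}\,np\int h^2. \tag{29}$$

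Let $n\to\infty$ along a subsequence realizing (28). Put $t_0=\log K$ and define $t_1$ by

$$\int_{t_0}^{t_1}R(e^t/\omega)\,dt=\Lambda.$$

Replacing the lower limit in (28) by $K/\omega$ changes the integral by $o(1)$. Hence $t_1$ exists for large $n$. Since $\Lambda<\Lambda^*$ and $R(1/\omega)\to0$, we also have $e^{t_1}=o(n\omega)$.

Let $A$ be the continuous function which equals one for $t\le t_0$, is constant for $t\ge t_1$, and satisfies $A'(t)=(1-\delta)(2/\pi)R(e^t/\omega)A(t)$ in between. Its final value is $A(\infty)=e^{2(1-\delta)\Lambda/\pi}$. With $z=\tanh(t/2)$ as before, put

$$\gamma_k=\int_{t_0}^{t_1}z^{|k|}e^{-t}A'(t)\,dt.$$

This is a covariance sequence with $\gamma_k\ge0$ and $\gamma_0\to0$. Moreover

$$w(\theta):=1+\sum_k\gamma_ke^{ik\theta}=1+\int_{t_0}^{t_1}\frac{A'(t)\,dt}{\cos^2(\theta/2)+e^{2t}\sin^2(\theta/2)}. \tag{30}$$

We first bound the linear correlation of past and future for the spectral density $w$. Let $Q$ be the bounded outer function in the unit disc with $|Q|^2=w$ on the circle. Thus $\log|Q|^2$ is the Poisson integral of $\log w\ge0$. Fix $D>\pi$. If $|\theta|\le De^{-t}$, then (30) gives $w(\theta)\ge A(t-2\log D)/(1+D^{-2})$. The Poisson measure at $z(t)$ of the remaining $\theta\in[-\pi,\pi]$ is at most $\pi/D$. Hence

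$$\log|Q(z(t))|^2\ge(1-\pi/D)\{\log A(t-2\log D)-D^{-2}\}.$$

Now $0\le\log A\le\Lambda$, the Lipschitz constant of $\log A$ tends to zero, and $D$ is arbitrary. It follows that

$$A(t)\le(1+o(1))|Q(z(t))|^2\quad\text{uniformly in }t\ge0. \tag{31}$$

Let $v,v'$ be finitely supported real sequences on $\{j\le0\}$ and $\{j\ge l\}$. Put $\hat v(z)=\sum_{j\ge0} v_{-j}z^j$ and $\hat v'(z)=\sum_{j\ge0} v'_{l+j}z^j$, and write

$$|v|_w^2=\sum_jv_j^2+\sum_{j,k}v_jv_k\gamma_{j-k}=\frac1{2\pi}\int_{-\pi}^\pi|(\hat vQ)(e^{i\theta})|^2\,d\theta.$$

Since $e^{-t}dt=\frac12(1+e^{-t})^2dz$,

$$\sum_{j,k}v_jv_k'\gamma_{j-k}=\frac{1-\delta}\pi\int_{z(t_0)}^{z(t_1)}\hat v(z)\hat v'(z)\,z^lR(e^t/\omega)\,(1+e^{-t})^2A(t)\,dz.$$

In this integral $z^lR(e^t/\omega)\le\bar R(l)$. This is clear if $e^t\ge l$, and otherwise follows from (27) and $z^l\le\exp(-2le^{-t})\le e^t/l$. The Fejér–Riesz inequality (see [6]) gives

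$$\int_0^1|H(z)|^2\,dz\le\frac12\int_{-\pi}^\pi|H(e^{i\theta})|^2\,d\theta$$

for every bounded analytic function $H$ in the disc. Apply it to $\hat vQ$ and $\hat v'Q$, and use (31) and $(1-\delta)(1+1/K)^2<1-\delta/2$. For large $n$ and all $l,v,v'$ we obtain

$$\Big|\sum_{j,k}v_jv_k'\gamma_{j-k}\Big|\le(1-\delta/2)\,\bar R(l)\,|v|_w|v'|_w. \tag{32}$$

We can now define the sequence. Let $c=(2/\pi)\int\chi^2dP_b$, a number in $(0,1)$ which does not depend on $n$. Let $\{\mu_j\}$ be a centered Gaussian sequence with covariances $\gamma_k/c$. Let the $e_j$ be standard normal variables, independent of each other and of $\mu$, and put $G_j=\mu_j+e_j$. Given all these, draw the $\xi_j$ independently, with densities $1+\chi(y)\operatorname{sign}G_j$ with respect to $P_b$. By the arcsine formula for signs of normal variables, (i) holds with

$$a_k=\frac2\pi\arcsin\frac{\gamma_k}{c+\gamma_0}\ge\frac2\pi\,\frac{\gamma_k}{c+\gamma_0}. \tag{33}$$

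For (ii) it is enough to consider square integrable functions $F,F'$ of mean zero, depending on finitely many $\xi_j$ with $j\le0$ and $j\ge l$ respectively. Their conditional expectations given $\mu,e$ are functions of the corresponding $G_j$ and have the same covariance as $F,F'$. Expand these conditional expectations in Hermite polynomials, as in [11], and let $\sum v_jG_j$ and $\sum v_k'G_k$ be the terms of degree one.

In canonical coordinates for the two Gaussian vectors, Mehler's formula shows that terms of different degrees are orthogonal, and that terms of degree $i$ have correlation at most the $i$th power of the largest linear correlation. That correlation is at most $\bar R(l)/c$, by (32) and $\operatorname{var}\sum v_jG_j\ge|v|_w^2$. Therefore

$$|EFF'|\le c^{-1}(1-\delta/2)\bar R(l)|v|_w|v'|_w+c^{-2}\bar R(l)^2\|F\|\|F'\|. \tag{34}$$

The factor $c^{-1}$ is removed by a projection argument like that for Stam's information inequality [17]. With $\varphi,\Phi$ the standard normal density and distribution function, let

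$$s_j=E(e_j\mid\mu,\xi)=\frac{2\varphi(\mu_j)\chi(\xi_j)}{1+(2\Phi(\mu_j)-1)\chi(\xi_j)}.$$

Given $\mu$, the $s_j$ are independent with mean zero. They are thus orthogonal to each other and to all functions of $\mu$. Since $\gamma_0\to0$, we have $Es_0^2\to c$. The variable $F-\sum v_jG_j$ is orthogonal to every $\mu_k$ and $e_k$. Hence $EFs_j=EFe_j=v_j$, and the projection of $F$ on the linear span of the $\mu_k$ is $\sum v_j\mu_j$. Bessel's inequality gives

$$\|F\|^2\ge\operatorname{var}\sum v_j\mu_j+\frac{\sum v_j^2}{Es_0^2}\ge(1-o(1))\,c^{-1}|v|_w^2,$$

uniformly in $F$, and likewise for $F'$. By (34), the maximal correlation at lag $l$ is at most

$$\{1-\delta/2+o(1)+c^{-2}R(1/\omega)\}\,\bar R(l).$$

This proves (ii) for large $n$.

For (iii), put $\beta=(\int g\chi\,dP_b)^2/\int\chi^2dP_b$. The choice of $\chi_0$ gives $\beta\ge(1-\delta)|W|^{-1}\int h^2$. Since $\chi$ has mean zero, $\operatorname{var}g(\xi_0)\ge\beta$. By (33), the covariance at lag $k\ge1$ is at least $\beta\gamma_k/(1+\gamma_0/c)$. Further,

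$$\frac1N\sum_{j,k=1}^Nz^{|j-k|}=\frac{1+z}{1-z}-\frac{2z(1-z^N)}{N(1-z)^2}\ge e^t\Big(1-\frac{e^t}N\Big).$$

Integrate this against $e^{-t}A'(t)\,dt$, and recall that $\gamma_0\to0$ and $e^{t_1}=o(n\omega)$. Uniformly in $N\ge n\omega/2$, the conditional variance in (29) is at least $\beta N\{A(\infty)-o(1)\}$. The expectation of $N$ over this event is asymptotic to $n\omega=np|W|$. This proves Lemma 4.

It remains to combine infinitely many windows in one sequence. Apply the lemma with $\delta_i=2^{-i-1}$, $i=1,2,\dots$, and with values of $\Lambda$ increasing to $\Lambda^*$. Choose the sample sizes $n_i$ successively so large that the windows are disjoint, lie where $f=1$, and have total volume less than one. Take the resulting sequences $\xi^{(i)}$ to be independent. Let $\xi^{(0)}$ be a further independent sequence of independent variables, with density proportional to $f$ outside the windows.

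Independently of these, choose independent labels $I_j$, $-\infty<j<\infty$, with $P(I_j=i)=\omega_i$ for $i\ge1$ and the remaining probability on $0$. For each $i$, number the times with label $i$ consecutively, giving the number $0$ to the last such time $j\le0$. Put $X_j=\xi_t^{(i)}$ if $j$ has label $i$ and number $t$.

A shift of the time origin only shifts the numberings, so $\{X_j\}$ is stationary. Its density is $f$. If $N_i$ is the number of labels $i$ among $I_1,\dots,I_{k-1}$, the density of $(X_0,X_k)$ is

$$f(y)f(y')\Big\{1+\sum_{i\ge1}E\big(a^{(i)}_{N_i+1}\big)\chi_i(y)\chi_i(y')\Big\}.$$

This is continuous and at most $2f(y)f(y')$. In particular, $B$ holds.

To bound $\rho(k)$ we use the theorem of Csáki and Fischer (see [5]). It says that for countably many independent pairs of random elements, the maximal correlation between all the first members and all the second members is the supremum of the maximal correlations of the pairs.

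The past of $\{X_j\}$ is a function of the $I_j$, $j\le0$, and the $\xi_t^{(i)}$, $t\le0$. The future from time $k$ is a function of the $I_j$, $j\ge k$, and the $\xi^{(i)}_{N_i+t}$, $t\ge1$. Conditioning on $I_1,\dots,I_{k-1}$ does not change the distribution of either family. Applying the theorem conditionally, and then using (ii) and (27), we get

$$\rho(k)\le E\sup_{i\ge1}\bar R_i(N_i+1)\le R(k)\Big\{1+\sum_{i\ge1}E\Big(\frac{k\omega_i}{\max(N_i+1,K_i)}-1\Big)^+\Big\}. \tag{35}$$

The $i$th expectation vanishes if $k\omega_i\le K_i$. Otherwise let $N'$ be binomial with parameters $k,\omega_i$. The identity $k\omega_iP(N_i+1=j)=jP(N'=j)$ bounds the expectation by

$$E\big(1-N'/(k\omega_i)\big)^+\le(k\omega_i)^{-1/2}.$$

In both cases it is at most $\max(K_i,k\omega_i)^{-1/2}$. Since $\sum K_i^{-1/2}<\infty$, the sum in (35) tends to zero as $k\to\infty$.

Finally, given the labels, the different windows make independent contributions to $\sum_{j=1}^ng(X_j)$. At $n=n_i$, the variance of this sum is therefore at least the right side of (29). Hence $\limsup V_n\ge e^{2\Lambda^*/\pi}$. Theorem 1(b) supplies the opposite inequality, and we have the following result.

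**Theorem 2.** *Let $h$ and $b$ be as in Theorem 1. Let $R$ be positive and nonincreasing, with $R(u)\to0$ and $uR(u)$ nondecreasing, and define $\Lambda^*\in[0,\infty]$ by (28). Every sequence satisfying the assumptions of Theorem 1(b) with $\rho(k)\le(1+o(1))R(k)$ has*

$$\limsup_{n\to\infty}\frac{nb^d\operatorname{var}\hat f_n(x_1)}{f(x_1)\int h^2}\le e^{2\Lambda^*/\pi}. \tag{36}$$

*Equality holds for one such sequence whose marginal and bivariate densities are continuous and uniformly bounded.*

By Theorem 1(a), the estimate in this example is asymptotically normal when divided by its true standard deviation. The classical limit therefore fails if $\Lambda^*>0$, and the classically normalized deviations are not even tight if $\Lambda^*=\infty$. Thus, for these rates, $\Lambda^*=0$ is necessary and sufficient for Rosenblatt's conclusion to hold throughout the class.

Suppose that $b^d=n^{-\theta}$, $0<\theta<1$, and take $R(u)=a/\log(eu)$. Then $\Lambda^*=a\log(1/\theta)$, and the right side of (36) is $\theta^{-2a/\pi}$. For such bandwidths and under condition $B$, the rate $\rho(k)=o(1/\log k)$ suffices for the classical limit, and $O(1/\log k)$ does not. On the other hand, if $\sum R(k)/k=\infty$, a sufficiently slowly decreasing bandwidth makes $\Lambda^*=\infty$. Among the rates considered here, Bradley's condition is therefore exactly the one that gives the classical limit for all bandwidths at once.

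The construction only increases the variance. We do not know whether the lower bound for the variance in Theorem 1(b) is also attained.

## REFERENCES

[1] Bosq, D., Merlevède, F. and Peligrad, M. (1999). Asymptotic normality for density kernel estimators in discrete and continuous time. *J. Multivariate Anal.* **68**, 78–95.

[2] Bradley, R. C. (1981). Central limit theorems under weak dependence. *J. Multivariate Anal.* **11**, 1–16.

[3] Bradley, R. C. (1983). Asymptotic normality of some kernel-type estimators of probability density. *Statist. Probab. Lett.* **1**, 295–300.

[4] Bradley, R. C. (1987). The central limit question under ρ-mixing. *Rocky Mountain J. Math.* **17**, 95–114.

[5] Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surveys* **2**, 107–44.

[6] Duren, P. L. (1970). *Theory of $H^p$ spaces.* New York: Academic Press.

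[7] El Machkouri, M. (2011). Asymptotic normality of the Parzen–Rosenblatt density estimator for strongly mixing random fields. *Stat. Inference Stoch. Process.* **14**, 73–84.

[8] Helson, H. and Szegő, G. (1960). A problem in prediction theory. *Ann. Mat. Pura Appl.* **51**, 107–38.

[9] Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables. *Theory Probab. Appl.* **20**, 135–41.

[10] Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* **28**, 453–68.

[11] Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* **5**, 204–8.

[12] Longla, M., Peligrad, M. and Sang, H. (2015). On kernel estimators of density for reversible Markov chains. arXiv:1503.05987.

[13] Matsui, M. (2026). Can we further improve the central limit theorem for stationary ρ-mixing sequences? arXiv:2609.04638.

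[14] Parzen, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* **33**, 1065–76.

[15] Peligrad, M. (1987). On the central limit theorem for ρ-mixing sequences of random variables. *Ann. Probab.* **15**, 1387–94.

[16] Rosenblatt, M. (1970). Density estimates and Markov sequences. In *Nonparametric techniques in statistical inference* (ed. M. L. Puri), 199–213. Cambridge University Press.

[17] Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* **2**, 101–12.

[18] Tone, C. (2013). Kernel density estimators for random fields satisfying an interlaced mixing condition. *J. Statist. Plann. Inference* **143**, 1285–94.

[19] Wu, W. B. and Mielniczuk, J. (2002). Kernel density estimation for linear processes. *Ann. Statist.* **30**, 1441–59.

[20] Zhao, Y. and Lin, Z. (2013). Limit theorems for kernel density estimators under dependent samples. arXiv:1305.5882.
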